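# C-stationarity and strong stationarity for vector-valued Allen-Cahn MPEC problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study distributed optimal control, without control constraints, of the Allen-Cahn variational inequality on the Gibbs simplex with any number of phases. The targets are square integrable in dimension $d\le3$ and somewhat more integrable otherwise. For stationary points of the regularized-relaxed problems of Farshbaf-Shaker, the complementarity relations of the multipliers were known only along the approximating sequence. We prove that the controls are bounded and strongly precompact, and that every limit is itself C-stationary with a measure-valued multiplier. This needs a coupling of the parameters and a growth condition on one scalar multiplier, both weaker than before. We also derive a strong stationarity system that is equivalent to Bouligand stationarity, and hence holds at every local minimizer.

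**Key words.** Vector-valued Allen-Cahn system, Gibbs simplex, MPECs, relaxation, C-stationarity, strong stationarity.

**AMS subject classification.** 35K86, 49J40, 49K20, 35R35

## 1 Introduction

In a multi-phase field model the local fractions of $N$ phases form a vector $y$ in the Gibbs simplex
$$G:=\{v\in\mathbb R^N: v\ge0,\ v\cdot\mathbf 1=1\},\qquad \mathbf 1=(1,\dots,1)^T .$$
The Allen-Cahn system with multi-obstacle potential is the $L^2$-gradient flow of
$$\int_\Omega\Big(\frac\varepsilon2|\nabla y|^2-\frac1{2\varepsilon}|y|^2\Big)dx,\qquad\varepsilon>0,$$
under the constraint $y\in G$. Steering this flow by a distributed force is a mathematical program with equilibrium constraints (MPEC).

**Notations.** Let $\Omega_T:=(0,T)\times\Omega$ and $X:=(0,T]\times\overline\Omega$. The inner product and norm of $L^2(\Omega_T)$ are $(\cdot,\cdot)$ and $\|\cdot\|$, and a subscript $\Omega$ refers to $L^2(\Omega)$. Inequalities between vectors and the parts $v^\pm\ge0$ are taken componentwise. The orthogonal projection onto $T\Sigma:=\{v:v\cdot\mathbf 1=0\}$ is $Pv=v-\frac1N(v\cdot\mathbf 1)\mathbf 1$.

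The space $C_0$ consists of the continuous functions on $[0,T]\times\overline\Omega$ that vanish at $t=0$. Its dual $\mathcal M$ is the space of finite signed measures on $X$. We set
$$V:=\{v\in H^1(0,T;L^2(\Omega))\cap L^2(0,T;H^2(\Omega)):\partial_nv=0\},\qquad L:=\varepsilon\partial_t-\varepsilon\Delta-\tfrac1\varepsilon,$$
and $W(0,T):=L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)^*)$. The following assumptions hold throughout.

**(H1)** $\Omega\subset\mathbb R^d$ is a bounded domain that is convex or of class $C^{1,1}$, $T>0$, $N\ge2$, and $y_0\in H^1(\Omega)^N$ takes values in $G$.

**(H2)** $y_d\in L^2(0,T;L^s(\Omega))^N$ and $y_T\in L^s(\Omega)^N$ for some $s\in[2,\infty)$ with $s>d/2$.

For $d\le3$ one may take $s=2$. Targets with values in $G$ are admissible in every dimension.

### 1.1 Allen-Cahn MPEC problem

A *control* is an element $u$ of $L^2(\Omega_T;T\Sigma)$. Its *state* $(y,\xi)\in V^N\times L^2(\Omega_T)^N$ solves
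$$Ly=u+P\xi-\tfrac1{\varepsilon N}\mathbf 1,\qquad y(0)=y_0,\tag{1.1}$$
$$y\ge0,\qquad\xi\ge0,\qquad\xi\cdot y=0\quad\text{a.e. in }\Omega_T.\tag{1.2}$$
Equation (1.1) implies $y\cdot\mathbf 1=1$. Every control has exactly one state, see [4] and [12, Theorem 1], and we write $y=S(u)$. The slack variable of [12] is $\varepsilon\xi$. For $\nu_d,\nu_T,\nu_u>0$ the upper level problem is
$$(\mathcal P_0)\qquad\min\ J(y,u):=\frac{\nu_d}2\|y-y_d\|^2+\frac{\nu_T}2\|y(T)-y_T\|_\Omega^2+\frac{\nu_u}{2\varepsilon}\|u\|^2\quad\text{s.t. (1.1), (1.2).}$$

Building on Bergounioux [2] and on Hintermüller and Kopacka [15], Farshbaf-Shaker [12] penalized $y\ge0$ with a parameter $\gamma$, relaxed the complementarity to $(\xi,y)\le\alpha_\gamma$, and imposed a bound on $\|\xi\|$. Let $r_\gamma$ and $\kappa_\gamma$ be the multipliers of the last two constraints. The main result there, [12, Theorem 6], assumes
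$$\text{(O1) }\ \|u_\gamma\|\le C,\qquad\text{(O2) }\ \gamma\alpha_\gamma^2\ge c>0,\qquad\text{(O3) }\ \gamma\kappa_\gamma\le C .$$
It yields weak limits of stationary points and an adjoint equation with a multiplier in $W(0,T)^*$. The complementarity relations for the multipliers are limits of integrals along the sequence, so they cannot be checked on the limit point. The conditions obtained by penalization in [3, 13] are of the same kind.

More is known for scalar problems. Measure-valued multipliers appear in Barbu [1]. Strong stationarity is due to Mignot and Puel [17] for elliptic obstacle problems, to Christof [8] for unilateral parabolic ones, and to Brokate and Christof [6] for the scalar stop operator. Directional differentiability was recently proved for the bilateral parabolic problem [5] and for sweeping processes on non-obtuse polyhedra [7].

We prove two results for $(\mathcal P_0)$ under (H1) and (H2).

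* **Theorem 1** drops (O1), and replaces (O2) and (O3) by the weaker conditions $\gamma\alpha_\gamma^{3/2}\to\infty$ and $\gamma\kappa_\gamma^2/(1+r_\gamma)\to0$. The controls then converge strongly along subsequences. Every limit satisfies pointwise complementarity relations with a measure multiplier, and a localized sign condition.
* **Theorem 2** gives sign conditions on the adjoint state and this multiplier that are necessary and sufficient for Bouligand stationarity. It makes no assumption on the contact sets or on approximating sequences.

The difficulty is that $P$ couples the multipliers of all phases. The scalar device of testing with the sign of the adjoint state [1] is replaced by Moreau envelopes of tilted $\ell^1$-norms on $T\Sigma$. Their sign property is akin to a condition of Dupuis and Ishii [11].

Theorem 2 uses several known ideas: the minimality of the regulator in oblique reflection problems [14, 16], differentiation through pointwise convexity [8], the optimality condition for differences of sublinear functions [10], and Kac's construction of balayage by large potentials [20]. We prove the versions we need.

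Section 2 treats the lower level problem, and Section 3 defines the stationarity concepts. Section 4 contains the estimates for the regularized-relaxed problems. Both theorems are proved in Section 5.

## 2 Lower level problem: Allen-Cahn variational inequality

We use two standard facts from linear theory.

**(L1)** For $c\in L^\infty(\Omega_T)$, $f\in L^2(\Omega_T)$ and $v_0\in H^1(\Omega)$, the problem $(L+c)v=f$, $v(0)=v_0$ is well posed in $V$. If $v\in V$, $v(0)\le0$ and $Lv\le0$ a.e. on $\{v>0\}$, then $v\le0$. Moreover $Lv=0$ a.e. on $\{v=0\}$ for every $v\in V$.

**(L2)** The Neumann semigroup $e^{t\Delta}$ is contractive on $L^q(\Omega)$ and strongly continuous on $C(\overline\Omega)$. For $2\le q<\infty$ and $0<t\le T$ it maps $L^q(\Omega)$ into $C(\overline\Omega)$ with norm at most $Ct^{-d/(2q)}$, see [9, 18].

Let $Kf\in V$ solve $Lv=f$, $v(0)=0$. Fix $\bar s\in[2,\infty)$ with $1/\bar s+d/(2s)<1$ and put $U:=L^{\bar s}(0,T;L^s(\Omega))$. By (L2), $K:U\to C_0$ is bounded, and solutions with right-hand side in $U$ and bounded initial value are bounded and continuous on $X$. The adjoint $K^*:\mathcal M\to U^*\subset L^1(\Omega_T)$ is given by $(K^*\omega,f)=\int Kf\,d\omega$. It solves the backward equation with measure data.

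Extend $v\in C_0$ by zero to $t<0$. The functions $e^{\Delta/n}\,n\int_{t-1/n}^tv\,dt'$ lie in $K(L^\infty)$ and converge to $v$ uniformly, and also in $H^1(\Omega_T)$ if $v\in H^1(\Omega_T)$. Hence $K(L^\infty)$ is dense in $C_0$ and $K^*$ is injective. Furthermore, if $p=K^*\omega\in L^2(0,T;H^1(\Omega))$, then
$$\mathfrak a(p,v):=\varepsilon(p,\partial_tv)+\varepsilon(\nabla p,\nabla v)-\tfrac1\varepsilon(p,v)=\int v\,d\omega\qquad\forall v\in C_0\cap H^1(\Omega_T).\tag{2.1}$$

Let $F$ be convex with bounded Lipschitz gradient $F'$, and let $v\in V^N$. Integration by parts and the monotonicity of $F'$ give Kato's inequality: for a.e. $t$ and all $0\le\varphi\in H^1(\Omega)$,
$$(\partial_tF(v),\varphi)_\Omega+(\nabla F(v),\nabla\varphi)_\Omega\le(F'(v)\cdot(\partial_tv-\Delta v),\varphi)_\Omega.\tag{2.2}$$

**Lemma 1.** *Let $u,u'$ be controls with states $(y,\xi),(y',\xi')$. Then*
$$|\xi|\le C(1+|u|),\qquad|y'-y|\le K|u'-u|,\qquad\max_t\|(y'-y)(t)\|_\Omega\le C\|u'-u\|_{L^2(0,T;H^1(\Omega)^*)} .$$
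*The map $u\mapsto(y,\xi)$ is continuous into $V^N\times L^2(\Omega_T)^N$.*

*Proof.* Let $\bar\xi:=\frac1N\xi\cdot\mathbf 1$. Where $\xi_i>0$ we have $Ly_i=0$, so $\xi_i-\bar\xi=\frac1{\varepsilon N}-u_i$ (compare [19]). At each point this concerns at most $N-1$ indices. Summing over them gives $\bar\xi\le(N-1)(|u|+\frac1{\varepsilon N})$, which is the first estimate.

The difference $v=y'-y$ satisfies $v\cdot Lv\le v\cdot(u'-u)$. Integration and Gronwall's lemma give the third estimate. For the second, use (2.2) with $F(v)=\sqrt{\delta^2+|v|^2}$, let $\delta\downarrow0$, and test with $(|v|-K|u'-u|)^+$.

If $u_n\to u$, these estimates and uniqueness give $\xi_n\rightharpoonup\xi$. Since $\xi_n\cdot Ly_n=0$, we have $\|P\xi_n\|^2=(\xi_n,\frac1{\varepsilon N}\mathbf 1-u_n)\to\|P\xi\|^2$. Thus $P\xi_n$ converges strongly, and so do $\xi_n=P\xi_n-\min_j(P\xi_n)_j\mathbf 1$ and $y_n$. □

Let $w(u)$ solve (1.1) with $\xi=0$, and put $\Phi(u):=K\xi$. Then $S(u)=w(u)+P\Phi(u)$.

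**Lemma 2.** *If $\phi\in V^N$ satisfies $L\phi\ge0$, $\phi(0)\ge0$ and $w(u)+P\phi\ge0$, then $\Phi(u)\le\phi$.*

*Proof.* Let $v:=\Phi(u)-\phi$ and $\bar v:=\max_iv_i$. Then $Lv\le\xi$ and $Pv\le y$.

At almost every point some maximizing index $i$ has $y_i>0$. Indeed, if $v_i=\bar v$ and $y_i=0$, then $(Pv)_i\le0$. So the largest entry of $v$ does not exceed the mean, and every index is maximizing. For a maximizing index with $y_i>0$ we have $Lv_i\le0$. By (L1), $Lv_j=Lv_i$ a.e. on $\{v_j=v_i\}$, so $Lv_j\le0$ for all maximizing $j$.

Apply (2.2) with $F(v)=\delta\log\sum_ie^{v_i/\delta}$. As $\delta\downarrow0$, $F(v)\to\bar v$ and $F'(v)$ tends to the uniform distribution on the maximizing indices. Hence $L\bar v\le0$ weakly. Testing with $\bar v^+$ gives $\bar v\le0$. □

**Proposition 1.** *Let $u,h$ be controls. The quotients $\psi_\tau(h):=\tau^{-1}(\Phi(u+\tau h)-\Phi(u))$, $0<\tau\le1$, decrease as $\tau\downarrow0$ to a limit $\psi(h)$. They converge in $L^2(\Omega_T)^N$, and in $L^2(\Omega)^N$ for each $t$. In the same sense $S$ has the directional derivative*
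$$S'(u;h)=Kh+P\psi(h).$$
*If $u,h\in U^N$, then $\psi_\tau(h)\in C_0^N$ and the convergence is bounded and pointwise on all of $X$.*

*Proof.* The pairs $(u,\phi)$ admitted in Lemma 2 form a convex set, so each component of $\Phi$ is pointwise convex. Hence $\psi_\tau(h)$ is monotone in $\tau$ and lies between $-\psi_1(-h)$ and $\psi_1(h)$. Dominated convergence applies. For $u,h\in U^N$ the slack variables lie in $U^N$ by Lemma 1, so these functions are continuous. □

## 3 Upper level problem: stationarity concepts

With a control $u$ and its state we associate
$$p:=-\tfrac{\nu_u}\varepsilon u,\qquad g_d:=\nu_dP(y-y_d),\qquad g_T:=\nu_TP(y(T)-y_T),$$
and the measure $g\in\mathcal M^N$ defined by $\int v\cdot dg:=(g_d,v)+(g_T,v(T))_\Omega$. Its variation $|g|$ has the densities $|g_d|$ and $|g_T|$. By (H2) and (L2),
$$K^*|g|\in L^\infty(0,T;L^s(\Omega))\subset U.\tag{3.1}$$
The reduced functional $j(u):=J(S(u),u)$ has the directional derivative
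$$j'(u;h)=\int S'(u;h)\cdot dg-(p,h),\tag{3.2}$$
which is Lipschitz in $h\in L^2$ by Lemma 1. If $u\in U^N$, then $y$ is continuous on $X$, and the contact sets $A_i:=\{y_i=0\}$ are closed in $X$.

**Definition 1.** A control $u$ is *B-stationary* if $j'(u;h)\ge0$ for all controls $h$.

It is *weakly stationary* if $u\in U^N\cap L^2(0,T;H^1(\Omega))^N$ and there is $\mu\in\mathcal M^N$ with
$$p=K^*(g-P\mu),\tag{3.3}$$
$$\mu_i\text{ is concentrated on }A_i,\qquad p_i\xi_i=0\ \text{ a.e. in }\Omega_T\qquad(1\le i\le N).\tag{3.4}$$

It is *C-stationary* if in addition, for all $0\le\varphi\in C^1([0,T]\times\overline\Omega)$ with $\varphi(0)=0$,
$$\tfrac\varepsilon2(|p|^2,\partial_t\varphi)+\varepsilon(\nabla p,\nabla(\varphi p))\le(g_d+\tfrac1\varepsilon p,\varphi p)+\tfrac1{2\varepsilon}(|g_T|^2,\varphi(T))_\Omega.\tag{3.5}$$

Equation (3.3) is the adjoint equation together with its terminal condition. Inequality (3.5) is the sign condition $\int\varphi\,p\cdot d\mu\ge0$, with the product expressed through the adjoint equation because $p$ need not be continuous.

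The multiplier $\mu$ is unique: (3.3) determines $P\mu$, and $\bigcap_iA_i=\emptyset$. By Lemma 1, local minimizers of $(\mathcal P_0)$ correspond to local minimizers of $j$, so they are B-stationary.

## 4 Regularized-relaxed upper level problems

Fix $R>0$ and $0\le\bar\lambda\in L^2(\Omega_T)$. The problems of [12] are
$$(\mathcal P_\gamma)\quad\min\ J(y,u)+\frac1{2\gamma}\sum_i\|(\bar\lambda-\gamma y_i)^+\|^2\quad\text{s.t. (1.1)},\ \ \xi\ge0,\ \ (\xi,y)\le\alpha_\gamma,\ \ \tfrac12\|\xi\|^2\le R .$$

### 4.1 First order optimality conditions

In this section we omit the index $\gamma$. A feasible point $(y,u,\xi)$ of $(\mathcal P_\gamma)$ is *stationary* if $p=-\frac{\nu_u}\varepsilon u$ lies in $W(0,T)^N$ and there are numbers $r,\kappa\ge0$ such that, with $\lambda_i:=(\bar\lambda-\gamma y_i)^+$ and $\mu:=\lambda-r\xi$,
$$-\varepsilon\partial_tp-\varepsilon\Delta p-\tfrac1\varepsilon p=g_d-P\mu,\qquad\partial_np=0,\qquad\varepsilon p(T)=g_T,\tag{4.1}$$
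$$p+ry+\kappa\xi\ge0,\qquad\xi\cdot(p+ry+\kappa\xi)=0,\tag{4.2}$$
$$r\big((\xi,y)-\alpha\big)=0,\qquad\kappa\big(\tfrac12\|\xi\|^2-R\big)=0.\tag{4.3}$$
This is system (4.21)–(4.29) of [12], with fixed powers of $\varepsilon$ absorbed into $\xi,r,\kappa,\alpha,R,\nu_T$ and with the projection $P$ written out. Our $\mu$ is called $-\vartheta$ there.

We consider stationary points along a sequence $\gamma\to\infty$ and assume

* **(A1)** $\alpha_\gamma\to0$ and $\gamma\alpha_\gamma^{3/2}\to\infty$,
* **(A2)** $\gamma\kappa_\gamma^2/(1+r_\gamma)\to0$.

Constants $C$ do not depend on $\gamma$, and $o(1)$ refers to $\gamma\to\infty$.

### 4.2 A priori estimates

Put
$$M^2:=1+\|p\|^2+\|y\|^2+\|y(T)\|_\Omega^2,\qquad\beta:=\sum_i(\mu_ip_i)^- .$$
The function $\beta$ measures the pointwise failure of the sign condition.

**Lemma 3.** *Under (A1) and (A2),*
$$\max_t\|y(t)\|_\Omega+\gamma\|y^-\|^2\le C,\qquad\|p(0)\|_\Omega^2+\|\nabla p\|^2+\alpha r^2\le CM^2,\qquad\|\beta\|_{L^1}=o(1)M^3 .$$

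*Proof.* Let $\Lambda:=\|\lambda\|^2/\gamma$. The definition of $\lambda$ gives
$$\lambda_iy_i\le\frac{\bar\lambda^2-\lambda_i^2}{2\gamma},\qquad y_i^-\le\frac{\lambda_i}\gamma,\qquad\lambda_iy_i^+\le\frac{\bar\lambda^2}\gamma.\tag{4.4}$$
By (4.2), (4.3) and (A2),
$$(p,\xi)=-r\alpha-\kappa\|\xi\|^2,\qquad\kappa(\lambda,\xi)\le o(1)\sqrt{(1+r)\Lambda}.\tag{4.5}$$

*1. Step: Two energy estimates.* Test (4.1) with $Py=y-\frac1N\mathbf 1$ and use $LPy=u+P\xi$. This gives
$$\tfrac\varepsilon{\nu_u}\|p\|^2+(g_d,Py)+(g_T,Py(T))_\Omega=(p,\xi)+\varepsilon(p(0),y_0)_\Omega+(\mu,Py).$$
Here $(\mu,Py)\le(\lambda,y)+\frac rN(\xi,\mathbf 1)\le C(1+r)-\Lambda/2$. Therefore
$$M^2+\Lambda\le C(1+r+\|p(0)\|_\Omega).\tag{4.6}$$
Testing (4.1) with $p$ gives $\frac\varepsilon2\|p(0)\|_\Omega^2+\varepsilon\|\nabla p\|^2+(\mu,p)\le CM^2$. By (4.2), (4.4) and (4.5),
$$(\mu,p)\ge\alpha r^2-r(\lambda,y)-\kappa(\lambda,\xi)\ge\alpha r^2+\tfrac12r\Lambda-Cr/\gamma-C\sqrt{(1+r)\Lambda}.$$
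Let $Z:=\|p(0)\|_\Omega^2+\|\nabla p\|^2+\alpha r^2+(1+r)\Lambda$. We have $r/\gamma\le C\sqrt Z$ by (A1). Also $\Lambda\le r\Lambda+C(1+\sqrt Z)$, trivially if $r\ge1$ and by (4.6) otherwise. Hence $Z\le C(M^2+\sqrt Z)$, and so $Z\le CM^2$.

*2. Step: The state.* Now (4.6) gives $M^2\le C(1+r)$. With $Z\le CM^2$ this yields $\Lambda\le C$ and $M\le C\alpha^{-1/2}$. In particular $\gamma\|y^-\|^2\le C$. Since $\|\partial_ty\|\le CM$,
$$\|y^-(t)\|_\Omega^2\le2\|y^-\|\,\|\partial_ty\|\le C(\alpha\gamma)^{-1/2}\le C .$$
The bound on $y(t)$ follows from $\sum_i|y_i|=1+2\sum_iy_i^-$.

*3. Step: The sign defect.* By (4.2) and (4.4),
$$\mu_ip_i\ge-r\lambda_iy_i+r^2\xi_iy_i-\kappa\lambda_i\xi_i\ge\frac r{2\gamma}\big(\lambda_i^2-2r\xi_i\lambda_i-\bar\lambda^2\big)-\kappa\lambda_i\xi_i\ge-\frac r{2\gamma}\big(r^2\xi_i^2+\bar\lambda^2\big)-\kappa\lambda_i\xi_i .$$
Using $r\le CM\alpha^{-1/2}$ and (4.5), we get $\|\beta\|_{L^1}\le CM^3/(\gamma\alpha^{3/2})+o(1)M$. □

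Next we need information on the time dependence of $p$. For $a\in T\Sigma$ with $|a|\le1/N$ and for $\delta>0$, define on $T\Sigma$
$$F^a(v):=\sum_i|v_i|+a\cdot v,\qquad F^a_\delta(v):=\min_{q\in T\Sigma}\Big(F^a(q)+\frac{|v-q|^2}{2\delta}\Big).$$
The Moreau envelope $F_\delta^a$ is convex, and its gradient is Lipschitz and bounded independently of $\delta$. Moreover $0\le F^a_\delta\le F^a\le F^a_\delta+C\delta$.

**Lemma 4.** *For a.e. $t$ and all $0\le\varphi\in H^1(\Omega)\cap L^\infty(\Omega)$,*
$$\big(-\varepsilon\partial_tF_\delta^a(p)-\tfrac1\varepsilon F^a_\delta(p),\varphi\big)_\Omega+\varepsilon(\nabla F_\delta^a(p),\nabla\varphi)_\Omega\le\int_\Omega\big(C|g_d|+C\delta+\beta/\delta\big)\varphi\,dx.\tag{4.7}$$

*Proof.* Let $q$ be the minimizer in $F_\delta^a(p)$ and let $\zeta\in T\Sigma$ be the gradient of $F_\delta^a$ at $p$. Then
$$p=q+\delta\zeta,\qquad\zeta=P\sigma+a,\qquad|\sigma_i|\le1,\qquad\sigma_iq_i=|q_i| .$$
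If $q_i\ne0$, some other component of $q$ has the opposite sign. Hence $\sigma_i(P\sigma)_i\ge2/N$ and $\sigma_i\zeta_i>0$. Thus $q_i\zeta_i\ge0$ for every $i$, which means that $\zeta_i=c_ip_i$ with $0\le c_i\le1/\delta$. Consequently
$$\zeta\cdot P\mu=\sum_ic_i\mu_ip_i\ge-\beta/\delta .$$
Since $\zeta\cdot q=F^a(q)$, we also have $\zeta\cdot p-F_\delta^a(p)=\frac\delta2|\zeta|^2$.

The right-hand side of (4.1) is in $L^2$, so $p$ has the regularity of $V$ on $(0,T')$ for each $T'<T$. Now (4.7) follows from (2.2) with time reversed. □

**Lemma 5.** *Under (A1) and (A2), $M$ is bounded and the adjoint states are relatively compact in $L^2(\Omega_T)^N$.*

*Proof. 1. Step: Single modes.* Let $b$ be an eigenfunction of the Neumann Laplacian. It is bounded by (L2). Let $\varphi$ be either $\|b\|_\infty$ or $\|b\|_\infty+b$, and set $\Theta(t):=(F_\delta^a(p(t)),\varphi)_\Omega\ge0$.

After an integration by parts in space, (4.7) bounds $\int_0^T(\Theta')^-dt$ by $C_b(M+\delta+\|\beta\|_{L^1}/\delta)$. Furthermore $\Theta(T)\le C_bM$ and $\int|\Theta'|\le\Theta(T)+2\int(\Theta')^-$.

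Consider the mode $\pi(t):=(p(t),ba)_\Omega$. Since $F^a(v)-F^0(v)=a\cdot v$, a linear combination $\pi_\delta$ of four functions of the type $\Theta$ satisfies
$$\|\pi-\pi_\delta\|_\infty\le C_b\delta,\qquad\|\pi_\delta\|_{W^{1,1}(0,T)}\le C_b\big(M+\delta+\|\beta\|_{L^1}/\delta\big).\tag{4.8}$$

*2. Step: Boundedness.* Test (1.1) with $ba$ and use $p=-\frac{\nu_u}\varepsilon u$. The bounds on $y(t)$ and $\xi$ give $|\int_0^t\pi|\le C_b$ for all $t$. Write $\pi^2=\pi(\pi-\pi_\delta)+\pi\pi_\delta$ and integrate the last product by parts. This yields
$$\int_0^T\pi^2dt\le C_b\big(\delta M+M+\delta+\|\beta\|_{L^1}/\delta\big).$$
Multiples of the functions $ba$ provide an orthonormal basis of $L^2(\Omega;T\Sigma)$. As $\|\nabla p\|\le CM$, the modes beyond a fixed finite number contribute at most $M^2/2$ to $\|p\|^2$. Since $M^2\le C+\|p\|^2$, we obtain
$$M^2\le C_1\big(\delta M+M+\delta+\|\beta\|_{L^1}/\delta\big)$$
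with $C_1$ independent of $\gamma$ and $\delta$. The choice $\delta=M/(2C_1)$ and Lemma 3 give $M^2\le CM+o(1)M^2$. Thus $M\le C$.

*3. Step: Compactness.* For fixed $\delta$ the functions $\pi_\delta$ are now bounded in $W^{1,1}(0,T)$, which embeds compactly into $L^2(0,T)$. By (4.8), each mode is totally bounded in $L^2(0,T)$. The bound on $\|\nabla p\|$ makes the tails uniformly small. □

## 5 Optimality for the limit problem

### 5.1 Limits of stationary points

**Theorem 1.** *Let (H1) and (H2) hold, and let $(y_\gamma,u_\gamma,\xi_\gamma)$ be stationary points of $(\mathcal P_\gamma)$ satisfying (A1) and (A2). Then $\alpha_\gamma r_\gamma^2\le C$, and for each $i$*
$$|p_{\gamma,i}|\,\xi_{\gamma,i}+|\mu_{\gamma,i}|\,y_{\gamma,i}^++(\mu_{\gamma,i}\,p_{\gamma,i})^-\longrightarrow0\quad\text{in }L^1(\Omega_T).\tag{5.1}$$
*Every subsequence has a further subsequence along which*
$$\begin{array}{ll}u_\gamma\to u,\quad p_\gamma\to p&\text{strongly in }L^2(\Omega_T)^N\text{ and weakly in }L^2(0,T;H^1(\Omega))^N,\\ (y_\gamma,\xi_\gamma)\to(y,\xi)&\text{weakly in }V^N\times L^2(\Omega_T)^N.\end{array}$$
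*The pair $(y,\xi)$ is the state of $u$, and $u$ is C-stationary for $(\mathcal P_0)$. Its multiplier $\mu$ satisfies $(P\mu_\gamma,v)\to\int v\cdot d(P\mu)$ for all $v\in(C_0\cap H^1(\Omega_T))^N$.*

*Proof. 1. Step: Convergence.* Lemmas 3 and 5 and (L1) give the bound on $r_\gamma$, the subsequences, and $\|\beta_\gamma\|_{L^1}\to0$. By compact embedding, $y_\gamma\to y$ strongly in $C([0,T];L^2(\Omega))$ and in $L^2(0,T;H^1(\Omega))$. Since $y_\gamma^-\to0$ and $(\xi_\gamma,y_\gamma)\le\alpha_\gamma$, the limit satisfies (1.1) and (1.2).

We have $\kappa_\gamma\to0$ by (A2) and the bound on $r_\gamma$. Moreover
$$r_\gamma\sum_i(\xi_{\gamma,i},|y_{\gamma,i}|)\le r_\gamma\big(\alpha_\gamma+2(\xi_\gamma,y_\gamma^-)\big)\le C\big(\alpha_\gamma^{1/2}+(\alpha_\gamma\gamma)^{-1/2}\big)\to0 .$$
Together with (4.2) and (4.4), this proves (5.1). As $p_\gamma$ converges strongly, $(|p_i|,\xi_i)=0$.

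*2. Step: The multiplier is a measure.* Insert $0\le\varphi\in K(L^\infty)$ into (4.7) and integrate in time. Letting $\gamma\to\infty$ and then $\delta\downarrow0$, we find a constant $C_2$ with
$$\ell(\varphi):=C_2\int\varphi\,d|g|-(F^a(p),L\varphi)\ge0.$$
Taking $a=0$ and $\varphi=Kf$ with $f\ge0$ gives $|p|\le C_2K^*|g|$. So $u\in U^N$ by (3.1), and $y$ is continuous on $X$.

The functions $\varphi_n:=\min(nt,1)$ lie in $K(L^\infty)$. They satisfy $\ell(\varphi_n)\le C$, because $F^a\ge0$ and $\partial_t\varphi_n\ge0$. Any $\varphi\in K(L^\infty)$ is $O(t)$ uniformly in $x$, so $|\varphi|\le\|\varphi\|_\infty\varphi_n$ for large $n$. The positivity of $\ell$ therefore gives $|\ell(\varphi)|\le C\|\varphi\|_\infty$.

Subtracting the functionals for $a$ and for $0$, we get $|(a\cdot p,L\varphi)|\le C\|\varphi\|_\infty$. Hence $p=K^*\omega$ for a $T\Sigma$-valued measure $\omega\in\mathcal M^N$.

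*3. Step: Support.* Let $\rho(z):=(z^+)^2/(1+z^2)$, and let $\varphi\in C^1([0,T]\times\overline\Omega)$ with $\varphi(0)=0$. With the unit vectors $e_i$, test (4.1) with
$$v_\gamma:=\varphi\,\rho(y_{\gamma,i})\rho(y_{\gamma,k})(e_i-e_k).$$
This gives $\mathfrak a(p_\gamma,v_\gamma)=\int v_\gamma\cdot dg_\gamma-(\mu_\gamma,v_\gamma)$, and the last term tends to zero by (5.1).

Let $v\in(C_0\cap H^1(\Omega_T))^N$ be the same expression formed with $y$. Then $v_\gamma$, $v_\gamma(T)$ and $\nabla v_\gamma$ converge strongly in $L^2$, and $\partial_tv_\gamma$ converges weakly. The strong convergence of $p_\gamma$ and (2.1) yield $\int v\cdot d\vartheta=0$ for $\vartheta:=g-\omega$. Thus $\vartheta_i=\vartheta_k$ on $\{y_i>0,\ y_k>0\}$.

Define
$$\mu_i:=\sum_ky_k(\vartheta_i-\vartheta_k).$$
Then $\mu_i$ vanishes on $\{y_i>0\}$ and $P\mu=\vartheta$. This proves (3.3) and (3.4). The convergence of $P\mu_\gamma$ follows from (4.1) and (2.1).

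*4. Step: Sign condition.* Testing (4.1) with $\varphi p_\gamma$ gives (3.5) for $p_\gamma$, up to an error of at most $\|\varphi\|_\infty\|\beta_\gamma\|_{L^1}$. The term $\int\varphi|\nabla p_\gamma|^2$ is weakly lower semicontinuous, and all other terms converge. □

### 5.2 Strong stationarity

We now determine which weakly stationary controls are B-stationary. Up to Definition 2 we fix a control $u\in U^N$ with state $(y,\xi)$, and $h$ denotes a control in $U^N$. We write $(y_\tau,\xi_\tau)$ for the state of $u+\tau h$. Thus $L\psi_\tau=(\xi_\tau-\xi)/\tau$.

Let $\chi_0\in V$ solve $L\chi_0=|Ly|$, $\chi_0(0)=1$. Then $\chi:=\chi_0\mathbf 1-y$ is bounded and continuous on $X$, and
$$L\chi\ge0,\qquad\chi\ge0,\qquad P\chi=\tfrac1N\mathbf 1-y.\tag{5.2}$$
For $0\le\sigma\in\mathcal M^N$, let $\mathcal D(\sigma)$ be the set of all $0\le m\in\mathcal M^N$ such that each $m_i$ is concentrated on $A_i$ and
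$$q:=K^*(\sigma-Pm)\ge0,\qquad q\cdot\xi=0 .$$

**Lemma 6.** *A linear functional $\ell$ satisfies $\ell(h)\le\int\psi(h)\cdot d\sigma$ for all $h$ if and only if $\ell(h)=-\int Kh\cdot dm$ for some $m\in\mathcal D(\sigma)$.*

*Proof.* If $m\in\mathcal D(\sigma)$, then
$$\int\psi_\tau\cdot d\sigma=\frac{(q,\xi_\tau)}\tau+\int\Big(\frac{y_\tau-y}\tau-Kh\Big)\cdot dm\ge-\int Kh\cdot dm .$$
Letting $\tau\downarrow0$ proves one implication. The converse rests on the following claim.

*Claim.* Let $\eta\in U^N$ with $\eta\ge-\xi$, let $\delta\ge0$, and put $v:=K(h+P\eta)$. If $v_i\ge-\delta$ on $A_i$ for all $i$, then $\psi(h)\le K\eta+N\delta\chi$.

*Proof of the Claim.* Let $\delta'>\delta$ and $\phi:=\Phi(u)+\tau(K\eta+N\delta'\chi)$. Then $L\phi\ge0$, $\phi(0)\ge0$, and
$$w(u+\tau h)+P\phi=(1-\tau N\delta')y+\tau(v+\delta'\mathbf 1).$$
The set $\{v_i\le-\delta'\}$ is compact in $X$ and disjoint from $A_i$, so $y_i$ is bounded away from zero on it. Hence the right-hand side is nonnegative for small $\tau$. Lemma 2 gives $\psi_\tau(h)\le K\eta+N\delta'\chi$, and the Claim follows.

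With $\eta=0$ the Claim yields $\ell(h)\le C\max_i\sup_{A_i}(Kh_i)^-$, where $\sup\emptyset:=0$. By the Hahn–Banach theorem, $Kh\mapsto\ell(h)$ extends to $C_0^N$ with the same sublinear bound. The extension is $-m$, with $m_i\ge0$ concentrated on $A_i$.

Now take $h=-P\eta$ and $\delta=0$. We get $\int PK\eta\cdot dm\le\int K\eta\cdot d\sigma$, that is, $(q,\eta)\ge0$ for all $\eta\ge-\xi$. So $q\ge0$ and $q\cdot\xi=0$. □

We construct two special elements of $\mathcal D(\sigma)$ by sweeping. For measurable $E\subset X$ and $f\in L^\infty(\Omega_T)$, let $K_E^nf$ solve $(L+n1_E)v=f$, $v(0)=0$. If $f\ge0$, then $0\le K_E^nf\le Kf$ by (L1), and $K_E^nf$ decreases when $n$ or $E$ increases. We may therefore define, pointwise on $X$ and linearly in $f$,
$$K_Ef:=\lim_{n\to\infty}K_E^nf,\qquad K_i^0f:=\lim_{k\to\infty}K_{\{y_i<1/k\}}f,\qquad B_i:=A_i\cap\{K_{\{\xi_i>0\}}1=0\}.$$
We choose $\{\xi_i>0\}$ as a subset of $A_i$. The operator $K_i^0$ solves the Dirichlet problem in the inactive set $\{y_i>0\}$, and $B_i$ is a pointwise defined version of the strongly active set. Note the identity
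$$Kf-K_E^nf=K(n1_EK_E^nf)=K_E^n(n1_EKf).\tag{5.3}$$

**Lemma 7.** *Fix $i$. Then $K_i^0f=0$ on $A_i$. There are positive linear maps $\sigma\mapsto\sigma^A$ and $\sigma\mapsto\sigma^B$ on $\mathcal M$ such that $\sigma^A$ is concentrated on $A_i$, $\sigma^B$ is concentrated on $B_i$, and for $f\in L^\infty(\Omega_T)$*
$$\int Kf\,d(\sigma-\sigma^A)=\int K_i^0f\,d\sigma,\qquad\int Kf\,d(\sigma-\sigma^B)=\int K_{\{\xi_i>0\}}f\,d\sigma.\tag{5.4}$$
*The functions $K^*(\sigma-\sigma^A)$ and $K^*(\sigma-\sigma^B)$ vanish a.e. on $A_i$ and on $\{\xi_i>0\}$, respectively. They are nonnegative if $\sigma\ge0$.*

*Proof.* The operators $H_E^nv:=K_E^n(n1_Ev)$ are positive, and comparison gives $|H_E^nv|\le e^{t/\varepsilon^2}\|v\|_\infty$. In particular
$$K_Ef=0\quad\text{if $f$ vanishes outside }E.\tag{5.5}$$
The same bound gives $K_X^nf=O(1/n)$. By (5.3) and density, $H_X^nv\to v$ uniformly for $v\in C_0$.

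Let $E$ be open in $X$, $(t,x)\in E$ and $f\ge0$. Choose $v\in C_0$ vanishing outside $E$, with $0\le v\le Kf$ and $v(t,x)=Kf(t,x)$. Then $Kf-K_E^nf\ge H_E^nv\ge H_X^nv\to v$, so $K_Ef(t,x)=0$. Taking $E=E_k:=\{y_i<1/k\}$ proves the first assertion.

For general $E$, (5.3) and density show that $\int v\,d\sigma^E:=\lim_n\int H_E^nv\,d\sigma$ exists for all $v\in C_0$. The map $\sigma\mapsto\sigma^E$ is positive and bounded uniformly in $E$. The measure $\sigma^E$ is concentrated on $\overline E$, and
$$\int Kf\,d(\sigma-\sigma^E)=\int K_Ef\,d\sigma.\tag{5.6}$$
By (5.6), $\sigma^{E_k}$ converges weakly-star to a measure $\sigma^A$. It is concentrated on $\bigcap_k\overline{E_k}=A_i$.

Let $\sigma^B:=\sigma^E$ for $E=\{\xi_i>0\}$. With $v_n:=K_E^n1=K(1-n1_Ev_n)$ and $\sigma\ge0$, (5.5) and (5.6) give
$$0\le\int K_E1\,d\sigma^B\le\int v_n\,d\sigma^B=\int(v_n-K_E1)\,d\sigma\to0 .$$
So $\sigma^B$ is concentrated on $B_i$. The remaining assertions follow from (5.5) and (5.6). □

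**Lemma 8.** *Let $0\le\sigma\in\mathcal M^N$.*

*(a) There is $m\in\mathcal D(\sigma)$ such that each $m_i$ is concentrated on $B_i$.*

*(b) There is $m\in\mathcal D(\sigma)$ such that $\int(Kf-K_i^0f)\,d(\sigma-Pm)_i=0$ for all $i$ and all $f\in L^\infty(\Omega_T)$.*

*Proof.* Start with $\sigma^0:=\sigma$. Given $\sigma^k$, let $m_i^k$ be the sweeping of $\sigma_i^k$ onto $B_i$ in case (a), and onto $A_i$ in case (b). Then set $\sigma^{k+1}:=\frac1N(m^k\cdot\mathbf 1)\mathbf 1\ge0$. Since $Pm^k=m^k-\sigma^{k+1}$,
$$\omega^n:=\sum_{k\le n}(\sigma^k-m^k)=\sigma-\sigma^{n+1}-P\sum_{k\le n}m^k .$$
By Lemma 7, $K^*\omega^n\ge0$. The functions $\min(lt,1)\chi$ have the form $K\eta$ with $0\le\eta\in U^N$, and they increase to $\chi$ as $l\to\infty$. With (5.2) we obtain
$$0\le\int\chi\cdot d\omega^n\le\int\chi\cdot d\sigma-\frac1N\sum_{k\le n}\sum_im_i^k(X).$$
So $m:=\sum_km^k$ converges in $\mathcal M^N$, and $\sigma-Pm=\sum_k(\sigma^k-m^k)$. Lemma 7 shows $m\in\mathcal D(\sigma)$ and proves (a). In case (b) the asserted identity holds for each summand, by (5.4) and because $K_i^0f=0$ on $A_i$. □

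**Lemma 9.** *Let $z:=Kh+P\psi(h)$ and fix $i$.*

*(a) We have $z_i\ge0$ on $A_i$ and $z_i=0$ on $B_i$.*

*(b) We have $\int\psi_i(h)\,d\sigma=\int\psi_i(h)\,d\sigma^A$ for all $\sigma\in\mathcal M$.*

*Proof.* (a) The inequality follows from $y_{\tau,i}\ge0$. Put $\theta:=1-\frac1N$ and
$$o_\tau:=\tfrac1N\sum_{j\ne i}\psi_{\tau,j}-Kh_i\in C_0 .$$
Then $(y_{\tau,i}-y_i)/\tau=\theta\psi_{\tau,i}-o_\tau$, and $o_\tau$ decreases as $\tau\downarrow0$.

Fix $\tau_0,\delta>0$ and $f\in L^\infty(\Omega_T)$ with $\|Kf-o_{\tau_0}\|_\infty\le\delta$. Let $E:=\{\xi_i>0\}$, $v_n:=K_E^n1$ and $c:=n\|f\|_\infty\|v_n\|_\infty$. Define
$$b_\tau:=Kf+\delta e^{t/\varepsilon^2}+\|f\|_\infty v_n+K\big((c1_E-\theta\xi_i/\tau)^+\big).$$
For $\tau\le\tau_0$ we have $b_\tau\ge o_\tau$ and $Lb_\tau\ge-\theta\xi_i/\tau$. On $\{\theta\psi_{\tau,i}>b_\tau\}$ we have $y_{\tau,i}>0$, hence $\xi_{\tau,i}=0$ and $L(\theta\psi_{\tau,i}-b_\tau)\le0$. By (L1), $\theta\psi_{\tau,i}\le b_\tau$.

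The last term of $b_\tau$ tends to zero in $C_0$ as $\tau\downarrow0$. Letting $\tau\downarrow0$, then $n\to\infty$, and then $\delta\downarrow0$, we get $\theta\psi_i\le o_{\tau_0}$ on $B_i$. Finally $\tau_0\downarrow0$ gives $z_i\le0$ on $B_i$.

(b) We may assume $\sigma\ge0$. By Lemma 7,
$$\int\psi_{\tau,i}\,d(\sigma-\sigma^A)=\tau^{-1}(K^*(\sigma-\sigma^A),\xi_{\tau,i})\ge0,$$
which gives one inequality.

For the other, fix $k$. By Lemma 1, $y_\tau\to y$ uniformly, so $L\psi_{\tau,i}$ vanishes outside $E_k=\{y_i<1/k\}$ for small $\tau$. By (5.5) and (5.6), $K^*(\sigma-\sigma^{E_k})$ vanishes a.e. on $E_k$. Hence, for every $\tau_0$,
$$\int\psi_i\,d\sigma=\int\psi_i\,d\sigma^{E_k}\le\int\psi_{\tau_0,i}\,d\sigma^{E_k}.$$
Let $k\to\infty$ and then $\tau_0\downarrow0$. □

**Definition 2.** Let $u$ be weakly stationary, and put $\omega:=g-P\mu$. Let $p_i^0:=K^*(\omega_i-\omega_i^A)$, where $\omega_i$ is swept onto $A_i$; equivalently, $(p_i^0,f)=\int K_i^0f\,d\omega_i$ for bounded $f$. We call $u$ *strongly stationary* if, for $1\le i\le N$,
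$$\mu_i\ge0\quad\text{on }A_i\setminus B_i,\tag{5.7}$$
$$p_i\ge p_i^0\quad\text{a.e. in }\Omega_T.\tag{5.8}$$

The function $p_i^0$ solves the $i$-th adjoint equation in $\{y_i>0\}$ with zero values on $A_i$. So (5.8) expresses the condition $p_i\ge0$ on $A_i$ through comparison. It implies $p_i\ge0$ a.e. on $A_i$, and it also detects parts of $A_i$ of measure zero.

**Theorem 2.** *Let (H1) and (H2) hold. A control $u\in L^2(\Omega_T;T\Sigma)$ is B-stationary if and only if it is strongly stationary. In that case $|p|\le K^*|g|$ a.e. In particular, every local minimizer of $(\mathcal P_0)$ is strongly stationary.*

*Proof. 1. Step: Regularity.* Let $u$ be B-stationary. By (3.2) and Lemma 1, every control $h\in L^2(\Omega_T;T\Sigma)$ satisfies
$$(p,h)\le(K^*|g|,|h|),\qquad(p,h)\le C\|h\|_{L^2(0,T;H^1(\Omega)^*)} .$$
Taking $h=1_Ep$ for arbitrary measurable $E$ gives $|p|\le K^*|g|$, so $u\in U^N$ by (3.1). The second bound gives $p\in L^2(0,T;H^1(\Omega))^N$.

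*2. Step: Necessity.* The set $\mathcal D(g^-)$ is nonempty by Lemma 8. Let $m$ be any of its elements. By (3.2) and Lemma 6, for controls $h\in U^N$,
$$0\le j'(u;h)\le\int Kh\cdot d(g+m)-(p,h)+\int\psi(h)\cdot dg^+ .$$
The converse part of Lemma 6 provides $m'\in\mathcal D(g^+)$ with $(p,h)=\int Kh\cdot d(g+m-m')$. With $\mu:=m'-m$ this reads
$$p=K^*(g-P\mu)=K^*(g^+-Pm')-K^*(g^--Pm).\tag{5.9}$$
So $u$ is weakly stationary. By uniqueness, $\mu$ does not depend on the choice of $m$.

Choosing $m$ as in Lemma 8(a), we obtain (5.7) from $\mu\ge-m$. Choosing $m$ as in Lemma 8(b), we obtain for bounded $f\ge0$
$$(p_i-p_i^0,f)=\int(Kf-K_i^0f)\,d(g^+-Pm')_i .$$
By (5.3), the integrand is an iterated bounded pointwise limit of functions $K\eta$ with $0\le\eta\in L^\infty$. Since $K^*(g^+-Pm')\ge0$, the integral is nonnegative. This proves (5.8).

*3. Step: Sufficiency.* Let $u$ be strongly stationary, let $h\in U^N$ be a control, and put $z:=Kh+P\psi(h)$. By (3.2) and (3.3),
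$$j'(u;h)=\sum_i\Big(\int z_i\,d\mu_i+\int\psi_i(h)\,d\omega_i\Big).$$
The first integral is nonnegative by (3.4), (5.7) and Lemma 9(a). The function $K^*\omega_i^A=p_i-p_i^0$ is nonnegative and vanishes a.e. on $\{\xi_i>0\}$. Lemma 9(b) therefore gives
$$\int\psi_i(h)\,d\omega_i=\lim_{\tau\downarrow0}\int\psi_{\tau,i}\,d\omega_i^A=\lim_{\tau\downarrow0}\frac{(p_i-p_i^0,\xi_{\tau,i})}\tau\ge0 .$$
Thus $j'(u;h)\ge0$. By density this holds for all controls $h$. □

**Example.** Condition (5.8) cannot be weakened to $p_i\ge0$ a.e. on $A_i$. Let $0<\varepsilon c<\frac1{N-1}$ and
$$u=cPe_1,\qquad\xi=0,\qquad y=\tfrac1N\mathbf 1-\Big(\varepsilon c+\big(\tfrac1{N-1}-\varepsilon c\big)e^{(t-T)/\varepsilon^2}\Big)Pe_1 .$$
Take $y_0=y(0)$, $y_d=y+p/(\varepsilon\nu_d)$ and $y_T=y(T)-\varepsilon p/\nu_T$. Then $u$ is C-stationary with $\mu=0$. The only nonempty contact set is the null set $A_1=\{T\}\times\overline\Omega$. But $(p_1-p_1^0,1)=\varepsilon(p_1,(K1)(T))_\Omega<0$, so $u$ is not B-stationary.

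Relation (5.1) strengthens the three limit relations (5.9)–(5.11) of [12] to componentwise $L^1$-convergence, and (3.4) and (3.5) are their counterparts for the limit itself. Condition (A2) remains an assumption on the sequence. It holds in particular when the bound on $\|\xi_\gamma\|$ is inactive.

Theorem 1 does not assert that limits of arbitrary stationary points are B-stationary. By Theorem 2, they are exactly when (5.7) and (5.8) hold.
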